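# The Semilocal Complexity of Matrix-Free Newton Methods under the Weak Lipschitz Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang's weak Lipschitz condition, together with his criterion $\beta\le b$, guarantees the convergence of Newton's method. We study the best accuracy attainable under these hypotheses by methods that know $F'(x_0)$ but otherwise use only values of $F$ and products of $F'(x)$ or its transpose with vectors. The dimension is assumed large compared with the number of evaluations. In the worst case over all norms, the simplified Newton method is exactly optimal for every positive nondecreasing $L$ and every number of steps, even against randomized and parallel methods. In the Euclidean norm, if $L$ is a power series with nonnegative coefficients, it is optimal up to a factor two in the number of steps and a factor depending only on $L$ in the error. In both settings, accuracy $\varepsilon$ requires order $1/\varepsilon$ rounds of evaluations when $\beta=b$. If $F'(x_0)^{-1}F'(x)$ is self-adjoint in a Hilbert space, the cost falls to order $\log(1/\varepsilon)$. This order is attained by an inexact Newton method with a shifted residual control and a bounded number of inner iterations per step.

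## 1. Introduction

Let $X$ and $Y$ be real Banach spaces, and let $F:B(x_0,R)\subseteq X\to Y$ be continuously differentiable with $F'(x_0)$ invertible. Semilocal theorems for the equation

$$F(x)=0 \tag{1.1}$$

use data at $x_0$ and a bound on the variation of $F'$ to prove the convergence of Newton's method

$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n). \tag{1.2}$$

Wang [3] brought the theorems of Kantorovich [1] and Smale [2] under one hypothesis, the weak Lipschitz condition

$$\|F'(x_0)^{-1}(F'(x')-F'(x))\|\le\int_{\|x-x_0\|}^{\|x-x_0\|+\|x'-x\|}L(u)\,du,\qquad \|x-x_0\|+\|x'-x\|<R. \tag{1.3}$$

Here $L$ is positive and nondecreasing on $[0,R)$. We assume throughout that $\int_0^{r_0}L(u)\,du=1$ for some $r_0<R$. Wang's convergence criterion is

$$\|F'(x_0)^{-1}F(x_0)\|\le\beta\le b:=\int_0^{r_0}uL(u)\,du. \tag{1.4}$$

For large systems one replaces (1.2) by the inexact Newton method [4],

$$x_{n+1}=x_n+s_n,\qquad F'(x_n)s_n=-F(x_n)+r_n, \tag{1.5}$$

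and obtains $s_n$ from an inner iteration. Semilocal theorems for (1.5) were proved by Guo [5] and by Shen and Li [6, 7]. Xu, Xiao and Liu [8] treated condition (1.3) with a quadratic residual control, and Ferreira and Svaiter [9] treated a fixed relative tolerance under a majorant condition.

These theorems count outer steps, although the reason for using (1.5) is to save work. We ask how much total work the hypotheses (1.3) and (1.4) require. We consider *matrix-free* methods. Such a method may use $F'(x_0)$ and its inverse freely, but elsewhere it sees only values of $F$ and products of $F'(x)$ or $F'(x)^T$ with vectors. Newton–Krylov methods [10] with any residual control are included, as are Broyden's method and Anderson acceleration. Methods that read the entries of $F'(x_n)$ are not. The most elementary member of the class is the simplified Newton method

$$x_{n+1}=x_n-F'(x_0)^{-1}F(x_n). \tag{1.6}$$

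Our results are as follows. The lower bounds concern dimensions that are large compared with the number of evaluations.

1. In the worst case over all norms, no matrix-free method improves on the classical error bound for (1.6), even by a constant factor. This holds for every $L$, every $\beta\le b$ and every number of steps, and it allows randomization and parallel evaluations. For deterministic methods the maximum norm is already a worst case (Theorem 3.1).
2. In the Euclidean norm the same is true up to a doubling of the number of steps and a factor depending on $L$, provided that $L$ is a power series with nonnegative coefficients (Theorem 3.2). This covers the conditions of Kantorovich and Smale.
3. Suppose that (1.3) and (1.4) hold in a Hilbert norm for which $F'(x_0)^{-1}F'(x)$ is self-adjoint. Then this operator can have at most one small eigenvalue at the solution. As a consequence, a method of the form (1.5) converges linearly in total work, at a rate independent of $L$, $\beta$ and the dimension (Theorem 3.4).

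At $\beta=b$, accuracy $\varepsilon$ therefore costs order $1/\varepsilon$ rounds of evaluations in the first two settings and order $\log(1/\varepsilon)$ in the third.

Lower complexity bounds are known for linear equations [12, 13], for contractive and nonexpansive maps [14, 15], and for Gauss–Newton type methods under other hypotheses [16]. The closest in spirit are the optimality of simple iteration for contractions in high dimension, discussed in [14], and the exact bounds of Park and Ryu [15]. Affine examples cannot serve here, because (1.6) solves every affine equation in one step. The difficulty has to be produced by the nonlinearity, with no loss in (1.3) or (1.4).

Several of our tools are borrowed. The resisting oracle comes from [11], lower bounds for parallel methods go back to [17], and rotational invariance is used against adaptive matrix–vector products in [18]. Lemma 3.3 is a quantitative, integrated form of the second-order condition at the maximum of a cubic form, familiar from submanifold geometry [19]. The proof of Theorem 3.4 follows the pattern of short-step path following [20].

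Section 2 describes the model of computation and proves three lemmas. Section 3 contains the main theorems, and Section 4 specializes them to the Kantorovich-type condition and the $\gamma$-condition.

## 2. Preliminaries

Fix $L$ and $0<\beta\le b$. Define

$$
\begin{gathered}
\Lambda(t)=\int_0^tL(u)\,du,\qquad \varphi(t)=\int_0^t\Lambda(u)\,du,\qquad \psi(t)=\beta-t+\varphi(t),\\
p(t)=1-\Lambda(t),\qquad \chi(t)=\int_t^{r_0}p(u)\,du.
\end{gathered} \tag{2.1}
$$

Then $b=\chi(0)$ and $\psi=\chi-(b-\beta)$. Hence $\psi$ has exactly one zero $t^*$ in $[0,r_0]$. Put $q=\Lambda(t^*)$. We have $q\le1$, with equality exactly when $\beta=b$.

Since $p$ is concave, $p(t)\ge1-t/r_0$ on $[0,r_0]$. Integration gives

$$\psi(t^*-\nu)\ge\frac{\nu^2}{2t^*}\quad(0\le\nu\le t^*),\qquad \frac{t^*}2\le\beta\le t^*,\qquad b\ge\frac{r_0}2. \tag{2.2}$$

The majorizing sequence of (1.6) and its error are

$$t_0=0,\qquad t_{k+1}=\beta+\varphi(t_k),\qquad e_k=t^*-t_k. \tag{2.3}$$

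After replacing $F$ by $F'(x_0)^{-1}F(x_0+\cdot)$, we may assume that $Y=X$, $x_0=0$ and $F'(0)=I$. Call a $C^1$ map $T$ on $B(0,R)$, with values in any normed space, *admissible* if $T'(0)=0$ and

$$\|T'(x')-T'(x)\|\le\Lambda(\|x\|+\|x'-x\|)-\Lambda(\|x\|)\quad\text{whenever }\|x\|+\|x'-x\|<R. \tag{2.4}$$

The normalized operators satisfying (1.3) and (1.4) form the class

$$\mathcal W(X)=\{F=I-T:\ T\text{ is admissible and }\|T(0)\|\le\beta\}.$$

Admissibility is preserved by adding a constant and by combining maps as components of a product with the maximum norm. Since $\Lambda$ is convex and increasing, it is also preserved by composition on either side with linear maps of norm at most one.

In finite dimensions, $T$ is admissible if $T'(0)=0$, $T'$ is locally Lipschitz and $\|T''(x)\|\le L(\|x\|)$ almost everywhere. This follows by mollifying, integrating along segments and passing to the limit.

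The first lemma is classical; see [1, 3].

**Lemma 2.1.** *Each $F\in\mathcal W(X)$ has exactly one zero $x^*$ in $\overline{B(0,t^*)}$, and the iterates (1.6) satisfy $\|x_k-x^*\|\le e_k$. Moreover,*

$$e_{k+1}\le qe_k,\qquad e_k\le\frac{2t^*}{k+2}. \tag{2.5}$$

*If $\beta=b$, then $e_k\sim2/(L(r_0-)k)$ as $k\to\infty$.*

*Proof.* The sequence $t_k$ increases to $t^*$. Since $\|T'(x)\|\le\Lambda(\|x\|)$, we have

$$\|T(x')-T(x)\|\le\varphi(t')-\varphi(t)\quad\text{if }\|x\|\le t,\ \|x'-x\|\le t'-t,\ t'<R.$$

By induction, $\|x_{k+1}-x_k\|\le t_{k+1}-t_k$, so the iterates converge to a zero in $\overline{B(0,t^*)}$. The same inequality gives $\|x_k-x^*\|\le e_k$ for every zero $x^*$ in that ball, which proves uniqueness.

Next, $e_{k+1}=\varphi(t^*)-\varphi(t_k)\le qe_k$. Also $e_{k+1}=e_k-\psi(t^*-e_k)$, so (2.2) yields $1/e_{k+1}\ge1/e_k+1/(2t^*)$. If $\beta=b$, then $\psi(r_0-\nu)\sim L(r_0-)\nu^2/2$, and therefore $1/e_{k+1}-1/e_k\to L(r_0-)/2$. □

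Now let $X$ be $\mathbb R^d$ with any norm, and let $n,K\ge1$. A *query* is a pair $(x,v)\in B(0,R)\times\mathbb R^d$. Its answer is

$$F(x),\qquad F'(x)v,\qquad F'(x)^Tv.$$

An *$(n,K)$-method* is given the norm, $L$, $\beta$ and $F(0)$. It performs $n$ rounds, each consisting of at most $K$ simultaneous queries, and then returns a point $\hat x$. The queries and the output are arbitrary Borel functions of $F(0)$, the previous answers and an independent random seed. Set

$$\mathcal E_{n,K}(X)=\inf_{(n,K)\text{-methods}}\ \sup_{F\in\mathcal W(X)}\mathbb E\|\hat x-x^*\|. \tag{2.6}$$

We write $\mathcal E^{\rm det}_{n,K}(X)$ for the same quantity restricted to deterministic methods. Lower bounds must assume that $d$ is large, since $d$ queries reveal an entire Jacobian.

The next lemma supplies the building block for the exact lower bound. Let $|\cdot|$ denote the Euclidean norm, and let $E_m=\mathbb R\times\mathbb R^m$ have the norm $\|(a,w)\|=|a|+|w|$. For $\rho\ge0$ and $|a|+\rho<R$, put

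$$g(a,\rho)=\varphi(\rho)+\operatorname{sgn}(a)\bigl[\varphi(|a|+\rho)-\varphi(|a|)-\varphi(\rho)\bigr].$$

Define $H(a,w)=g(a,|w|)\,w/|w|$ for $w\ne0$, and $H(a,0)=0$. By (2.3),

$$g(t_k,e_k)=\varphi(t^*)-\varphi(t_k)=e_{k+1}. \tag{2.7}$$

**Lemma 2.2.** *The map $G(a,w)=(\varphi(|a|),H(a,w))$, from $B(0,R)\subseteq E_m$ to $E_m$, is admissible.*

*Proof.* The partial derivatives

$$g_a=\Lambda(|a|+\rho)-\Lambda(|a|),\qquad g_\rho=\Lambda(\rho)+\operatorname{sgn}(a)[\Lambda(|a|+\rho)-\Lambda(\rho)]$$

are locally Lipschitz, and $g(a,0)=0$. With $\rho=|w|$ and $\hat w=w/\rho$, we have

$$H_a=g_a\hat w,\qquad H_w=g_\rho\,\hat w\hat w^T+\frac g\rho(I-\hat w\hat w^T).$$

These expressions extend continuously to $w=0$. Thus $G$ is $C^1$ and $G'(0)=0$.

Put $M=L(|a|+\rho)$. Almost everywhere,

$$|g_{aa}|=M-L(|a|),\qquad g_{a\rho}=M,\qquad |g_{\rho\rho}|\le M.$$

Hence $\|G_{aa}\|=L(|a|)+|g_{aa}|=M$. The symmetric matrix $H_{aw}$ has eigenvalues among $g_{a\rho}$ and $g_a/\rho$, both of which lie in $[0,M]$.

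For a unit vector $h$, set $c=\langle h,\hat w\rangle$. Differentiation gives

$$H_{ww}(h,h)=\bigl(g_{\rho\rho}c^2+\lambda(1-c^2)\bigr)\hat w+2\lambda c\,(h-c\hat w),$$

where

$$\lambda=\partial_\rho(g/\rho)=\rho^{-2}\int_0^\rho\zeta\,g_{\rho\rho}(a,\zeta)\,d\zeta,\qquad |\lambda|\le M/2.$$

Consequently,

$$|H_{ww}(h,h)|^2\le M^2\Bigl[\tfrac14(1+c^2)^2+c^2(1-c^2)\Bigr]=M^2\Bigl[1-\tfrac34(1-c^2)^2\Bigr]\le M^2.$$

Polarization and the parallelogram law give $|H_{ww}(h,h')|\le M$ for all unit vectors $h,h'$.

The unit ball of $E_m$ is the convex hull of $\pm(1,0)$ and the vectors $(0,h)$ with $|h|=1$. The three estimates therefore show that $\|G''(a,w)\|\le L(\|(a,w)\|)$ almost everywhere. Finally, $G'$ is continuous, and it is locally Lipschitz off the line $w=0$ with this bound. It is therefore locally Lipschitz everywhere. □

The last lemma says that each round of products advances by at most one factor through a product of random orthogonal matrices.

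**Lemma 2.3.** *Let $N>n$, $0<\varepsilon<1$ and $m\ge16n^2K/\varepsilon$. Let $U_1,\dots,U_N$ be independent Haar-distributed orthogonal $m\times m$ matrices. Fix a unit vector $u_0$ and put $u_k=U_ku_{k-1}$.*

*Suppose that a possibly randomized procedure performs $n$ rounds. In each round it submits at most $2K$ vectors to each $U_k$ and to each $U_k^T$, and then receives the products. Finally it returns vectors $\hat w_k$. Then, for any fixed real numbers $c_k$,*

$$\mathbb E\Bigl(\sum_{k=n+1}^N|\hat w_k-c_ku_k|^2\Bigr)^{1/2}\ge(1-\varepsilon)\Bigl(\sum_{k=n+1}^Nc_k^2\Bigr)^{1/2}. \tag{2.8}$$

*Proof.* By conditioning on the seed, we may assume that the procedure is deterministic. Let $\mathcal F_j$ be the information available after round $j$. Let $V_k^j$ be spanned by the vectors submitted to $U_k$ and the answers returned by $U_k^T$ up to that time. Its dimension is at most $4nK$.

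Given $\mathcal F_j$, the matrices are independent, and $U_k$ is uniformly distributed among the orthogonal matrices with the observed restriction to $V_k^j$. Indeed, each new product concerns one matrix and prescribes it on at most one further direction. The assertion follows by induction from the invariance of Haar measure.

Write $\Pi_Q$ for the orthogonal projection onto $Q$, and put

$$\omega=\frac{4nK}{m-4nK},\qquad \pi_k^j=\sup_Q\mathbb E|\Pi_Qu_k|^2.$$

The supremum is over $\mathcal F_j$-measurable subspaces of dimension at most $4nK$.

Condition on $\mathcal F_j$ and $U_1,\dots,U_{k-1}$. Then $u_k$ is the sum of the fixed vector $U_k\Pi_{V_k^j}u_{k-1}$ and a vector uniformly distributed on a sphere of radius at most one in $(U_kV_k^j)^\perp$. The second vector has mean zero. Hence

$$\pi_k^j\le\mathbb E|\Pi_{V_k^j}u_{k-1}|^2+\omega. \tag{2.9}$$

In particular, $\pi_k^0\le\omega$ for $k\ge1$.

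For $j\ge1$, let $Q_0$ be spanned by $V_k^{j-1}$ and the vectors submitted to $U_k$ in round $j$. This subspace is $\mathcal F_{j-1}$-measurable. Let $Q_1$ be spanned by the projections onto $(U_kQ_0)^\perp$ of the vectors submitted to $U_k^T$ in that round. Then $V_k^j$ is the orthogonal sum of $Q_0$ and $U_k^TQ_1$.

Given $\mathcal F_{j-1}$, $U_k|_{Q_0}$ and $U_1,\dots,U_{k-1}$, the subspace $U_k^TQ_1$ is uniformly distributed in $Q_0^\perp$. Therefore

$$\mathbb E|\Pi_{V_k^j}u_{k-1}|^2\le\pi_{k-1}^{j-1}+\omega.$$

Together with (2.9), this gives $\pi_k^n\le(2n+1)\omega\le\varepsilon$ for $k>n$.

Finally, $|\hat w_k-c_ku_k|^2\ge c_k^2\bigl(1-|\Pi_{\mathbb R\hat w_k}u_k|^2\bigr)$. Sum over $k$, use $\sqrt{1-t}\ge1-t$ on $[0,1]$, and take expectations to obtain (2.8). □

## 3. Semilocal Complexity Analysis

In each random construction below, $F(0)$ does not depend on the matrices $U_k$. Moreover, a query can be answered with at most two products with each $U_k$ and each $U_k^T$, applied to vectors determined by the query alone. An $(n,K)$-method is therefore a procedure of the kind considered in Lemma 2.3. Its worst-case error is at least its average error over the matrices.

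An example in $\ell_2^d$ or $\ell_\infty^d$ extends to every higher dimension by letting $T$ ignore the extra coordinates and vanish in them.

### 3.1. General Norms

**Theorem 3.1.** *For every finite-dimensional normed space $X$,*

$$\mathcal E_{n,K}(X)\le\mathcal E_{n,K}^{\rm det}(X)\le e_{n+1}.$$

*This bound is sharp in the following two senses.*

*(a) For each $0<\varepsilon<1$ there is a space $X$ of dimension $O(n^3K/\varepsilon)$ with $\mathcal E_{n,K}(X)\ge(1-\varepsilon)e_{n+1}$. Consequently,*

$$\sup_X\mathcal E_{n,K}(X)=t^*-t_{n+1}. \tag{3.1}$$

*(b) In the maximum norm, $\lim_{d\to\infty}\mathcal E^{\rm det}_{n,K}(\ell_\infty^d)=t^*-t_{n+1}$.*

*Proof.* Since $F(0)$ is given, (1.6) produces $x_{n+1}$ from $n$ queries. The upper bound follows from Lemma 2.1.

(a) Let $m=\lceil16n^2K/\varepsilon\rceil$, and give $X=\mathbb R\times E_m^{n+1}$ the maximum of the norms of its factors. Write $x=(\xi,y_1,\dots,y_{n+1})$ with $y_k=(a_k,w_k)$. With $U_k$ and $u_k$ as in Lemma 2.3, define the components of $T$ by

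$$
\begin{aligned}
T_0(x)&=\beta+\varphi(|\xi|),\\
T_1(x)&=\bigl(\beta,\ \varphi(|\xi|)U_1u_0\bigr),\\
T_{k+1}(x)&=\bigl(\beta+\varphi(|a_k|),\ U_{k+1}H(a_k,w_k)\bigr),\qquad 1\le k\le n.
\end{aligned} \tag{3.2}
$$

By Lemma 2.2, $T$ is admissible, and $\|T(0)\|=\beta$. Since $\varphi(t^*)=e_1$, equation (2.7) shows that

$$\xi=t^*,\qquad y_k=(t_k,e_ku_k)\quad(1\le k\le n+1)$$

is a fixed point. Its norm is $t^*$, so it is $x^*$. The error of any output is at least $|\hat w_{n+1}-e_{n+1}u_{n+1}|$. Lemma 2.3 with $N=n+1$ proves the assertion.

(b) Give $X=\mathbb R\times(\mathbb R^m)^{n+1}$ the maximum norm, with $m>2nK+1$. Let $\mathbf 1=(1,\dots,1)\in\mathbb R^m$. For vectors $u_k\in[-1,1]^m$ orthogonal to $\mathbf 1$, put

$$a_k=\frac{\langle\mathbf 1,y_k\rangle}m,\qquad w_k=\frac{\langle u_k,y_k\rangle}m.$$

Since $(\mathbf 1\pm u_k)/m$ are probability vectors, $|a_k|+|w_k|\le\|y_k\|_\infty$. Also $\|a\mathbf 1+wu_k\|_\infty\le|a|+|w|$. Lemma 2.2 for $E_1$ therefore shows that the following map is admissible:

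$$
\begin{aligned}
T_0(x)&=\beta+\varphi(|\xi|),\qquad T_1(x)=\beta\mathbf 1+\varphi(|\xi|)u_1,\\
T_{k+1}(x)&=(\beta+\varphi(|a_k|))\mathbf 1+H(a_k,w_k)u_{k+1},\qquad1\le k\le n.
\end{aligned}
$$

The vector $T(0)$ has norm $\beta$ and does not depend on the $u_k$.

Fix a deterministic method. After seeing the queries of round $j$, choose $u_j$ orthogonal to $\mathbf 1$ and to the $j$th blocks of all vectors $x,v$ submitted so far. Choose $u_{n+1}$ in the same way after the last round. In each case take a vertex of the intersection of $[-1,1]^m$ with this subspace. At least $m-2nK-1$ coordinates of such a vertex equal $\pm1$.

These choices can be made successively. For a query of round $j$ and any $k\ge j$, we will have

$$w_k(x)=w_k(v)=0,\qquad\langle u_{k+1},v_{k+1}\rangle=0.$$

Since $H(a,0)=H_a(a,0)=0$, the term $H(a_k,w_k)u_{k+1}$ contributes nothing to $T(x)$, $T'(x)v$ or $T'(x)^Tv$. Thus the answers in round $j$ depend only on $u_1,\dots,u_j$. In particular, replacing $u_{n+1}$ by $-u_{n+1}$ changes no answer.

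The fixed point is $\xi=t^*$, $y_k=t_k\mathbf 1+c_ku_k$, where

$$c_1=e_1,\qquad c_{k+1}=g\bigl(t_k,c_k|u_k|^2/m\bigr).$$

It lies in $\overline{B(0,t^*)}$ because $0\le c_k\le e_k$. The two signs of $u_{n+1}$ give solutions at distance $2c_{n+1}$, so the error is at least $c_{n+1}$ for one of them. As $m\to\infty$, we have $|u_k|^2/m\to1$ uniformly over all methods. Hence $c_{n+1}\to e_{n+1}$ by (2.7). □

When $\beta=b$, the right side of (3.1) has order $1/n$. Suppose that a matrix-free inexact Newton method guarantees an error $O(2^{-j})$ after $j$ outer steps, uniformly over the class and over all spaces. Then those steps must take at least a constant multiple of $2^j$ rounds in the worst case, whatever residual control is used.

### 3.2. The Euclidean Norm

Krylov methods usually work with an inner product. We show that this alone does not change the order of the complexity when $L$ is a power series with nonnegative coefficients. No such claim is made for other functions $L$.

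**Theorem 3.2.** *Suppose that $L$ is given on $[0,R)$ by a power series with nonnegative coefficients, and put $\kappa=r_0L(r_0)$. If $d\ge321n^3K$, then*

$$\frac{e_{2n+2}}{80\kappa^{3/2}}\le\frac{t^*q^{n+1}}{40\kappa^{3/2}(n+1)}\le\mathcal E_{n,K}(\ell_2^d)\le e_{n+1}. \tag{3.3}$$

*Proof.* Put $k=n+1$. By (2.5), $e_{2k}\le q^ke_k\le2t^*q^k/k$. Thus only the middle inequality remains to be proved.

Let $m=80n^2K$ and $X=\mathbb R\times(\mathbb R^m)^{2k}$, with the Euclidean norm. Its dimension is at most $321n^3K$. Write $x=(a,w)$, with the blocks of $w$ numbered $0,\dots,2k-1$. The spin-factor product

$$(a,w)\circ(a',w')=(aa'-\langle w,w'\rangle,\ aw'+a'w)$$

satisfies

$$|x\circ x'|^2=a^2a'^2+a^2|w'|^2+a'^2|w|^2+\langle w,w'\rangle^2\le|x|^2|x'|^2.$$

Define powers by $x^1=x$ and $x^{j+1}=x\circ x^j$. Each $x^j$ is the diagonal of a $j$-linear map of norm at most one. Write $\varphi(t)=\sum_{j\ge2}\varphi_jt^j$ and set $\Phi(x)=\sum_{j\ge2}\varphi_jx^j$. Then $\|\Phi''(x)\|\le L(|x|)$, so $\Phi$ is admissible.

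On the plane spanned by $(1,0)$ and $(0,w)$ the product is complex multiplication. Hence, for $w\ne0$,

$$\Phi(a,w)=\Bigl(\operatorname{Re}\varphi(a+i|w|),\ \frac{\operatorname{Im}\varphi(a+i|w|)}{|w|}\,w\Bigr). \tag{3.4}$$

We choose the solution first and then construct the equation. Put

$$\nu=\frac{t^*}{4\kappa k},\qquad a^*=t^*-\nu,\qquad y=\frac{\nu}{\sqrt{8\kappa}},\qquad z=a^*+iy,\qquad\mu=\frac{\operatorname{Im}\varphi(z)}y.$$

Since $\kappa\ge1$, we have $|z|\le t^*$. The function $t\Lambda'(t)/\Lambda(t)$ is nondecreasing, because $\Lambda$ has nonnegative coefficients. It follows that $L(t^*)\le\kappa q/t^*$.

For $0\le s\le y$ we therefore have

$$|\Lambda(a^*+is)|\le q,\qquad|\Lambda(a^*+is)-q|\le2\nu L(t^*)\le\frac q{2k}.$$

The number $\mu$ is the mean of $\operatorname{Re}\Lambda(a^*+is)$ over this interval. By Bernoulli's inequality,

$$0<\mu\le1,\qquad\mu^k\ge q^k\Bigl(1-\frac1{2k}\Bigr)^k\ge\frac{q^k}2. \tag{3.5}$$

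Let $J$ be the block shift defined by $(Jw)_0=0$ and $(Jw)_j=U_jw_{j-1}$ for $j\ge1$. Put $w_j^*=c\mu^ju_j$, where $0<c\le y$ is chosen so that $|w^*|=y$. Define

$$c_*=a^*-\operatorname{Re}\varphi(z),\qquad T(x)=\bigl(c_*,(cu_0,0,\dots,0)\bigr)+\operatorname{diag}(1,J)\Phi(x).$$

This map is admissible. By (3.4), $(a^*,w^*)$ is a fixed point of norm at most $t^*$.

We next check that $|T(0)|\le\beta$. Since $a^*\ge3t^*/4$ and $|\varphi(z)|\le\varphi(t^*)\le t^*/2$, we have $c_*>0$. Taylor's formula and (2.2) give

$$c_*\le\beta-\psi(a^*)+\frac{L(t^*)y^2}2\le\beta-\frac{\nu^2}{2t^*}+\frac{\nu^2}{16t^*}\le\beta-\frac{\nu^2}{4t^*}.$$

Using $\beta\ge t^*/2$, we obtain

$$|T(0)|^2\le c_*^2+y^2\le\beta^2-\frac{\beta\nu^2}{4t^*}+\frac{\nu^2}8\le\beta^2.$$

Thus $F=I-T$ belongs to $\mathcal W(X)$, and $x^*=(a^*,w^*)$.

Finally,

$$\sum_{j=k}^{2k-1}c^2\mu^{2j}=\frac{y^2\mu^{2k}}{1+\mu^{2k}}\ge\frac{y^2\mu^{2k}}2.$$

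By Lemma 2.3 with $\varepsilon=1/5$ and by (3.5), the expected error is at least

$$\frac45\cdot\frac{y\mu^k}{\sqrt2}\ge\frac{t^*q^k}{40\kappa^{3/2}k}.\qquad\square$$

### 3.3. Self-Adjoint Derivatives

Now let $X$ be a real Hilbert space of any dimension, and let $L$ again be arbitrary. Assume that $F\in\mathcal W(X)$ and that every $F'(x)$ is self-adjoint. This is the case for a gradient equation with positive definite Hessian at $x_0$, when (1.3) and (1.4) hold in the norm defined by that Hessian.

We exclude the trivial case $F(0)=0$. Write $\|h\|_A=\langle Ah,h\rangle^{1/2}$ for $A\succeq0$, and define

$$\bar u=\frac{F(0)}{\|F(0)\|},\qquad P(x)h=h-\Lambda(\|x\|)\langle h,\bar u\rangle\bar u. \tag{3.6}$$

For $\|x\|<r_0$, both $P(x)$ and its inverse can be applied without any query. By (2.4),

$$p(\|x\|)I\preceq F'(x)\preceq2I\qquad(\|x\|\le r_0). \tag{3.7}$$

The next lemma shows that, where the residual is small, the derivative can degenerate in only one direction.

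**Lemma 3.3.** *Let $x=tu$, where $\|u\|=1$ and $0<t\le r_0$. Suppose that $\|F(x)\|\le\chi(t)$, and put $A=F'(x)$. Then*

$$\langle Au,u\rangle\le5p(t),\qquad\langle Av,v\rangle\ge\tfrac14\|v\|^2\quad\text{for all }v\perp u, \tag{3.8}$$

*and*

$$\tfrac1{258}P(x)\preceq A\preceq42P(x). \tag{3.9}$$

*Proof.* Write $p=p(t)$ and $\ell=r_0-t$, so that $\chi(t)\le p\ell$. Define

$$\Delta(\tau)=\Lambda(\tau)-\langle T'(\tau u)u,u\rangle.$$

By (2.4), $\Delta(0)=0$ and

$$0\le\Delta(\tau')-\Delta(\tau)\le2(\Lambda(\tau')-\Lambda(\tau))\qquad(\tau\le\tau').$$

Integrating $\langle F'(\tau u)u,u\rangle$ over $[0,t]$ gives

$$\bigl[b+\langle F(0),u\rangle\bigr]+\int_0^t\Delta(\tau)\,d\tau=\langle F(x),u\rangle+\chi(t)\le2p\ell. \tag{3.10}$$

Both terms on the left are nonnegative.

We claim that $\Delta(t)\le4p$. If $0<\ell\le t$, then (3.10) gives $\Delta(t-\ell)\le2p$. Convexity gives $\Lambda(t)-\Lambda(t-\ell)\le p$, and the claim follows. If $\ell>t$, then $\Delta(t)\le2\Lambda(t)\le2p$. If $\ell=0$, then (3.10) forces $\Delta(t)=0$. Since $\langle Au,u\rangle=p+\Delta(t)$, the first inequality of (3.8) is proved.

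Let $v\perp u$ be a unit vector. Restrict $T$ to the plane spanned by $u,v$, project its values onto that plane, and mollify at a small radius $\epsilon$. The resulting map $T_\epsilon$ has a symmetric derivative. Hence

$$C(h_1,h_2,h_3)=\langle T_\epsilon''(\tau u)(h_1,h_2),h_3\rangle$$

is a symmetric trilinear form of norm at most $L(\tau+2\epsilon)$. Averaging $C(h,h,h)$ over the two unit vectors $h=(2u\pm\sqrt5\,v)/3$ yields

$$8C(u,u,u)+30C(u,v,v)\le27L(\tau+2\epsilon).$$

Integrate over $[0,t]$ and let $\epsilon\to0$. With $\lambda=\langle T'(x)v,v\rangle$, we get

$$30\lambda\le19\Lambda(t)+8\Delta(t)\le19+13p.$$

Also $\lambda\le1-p$ by (3.7). Adding thirteen times this inequality gives $43\lambda\le32$. Thus $\langle Av,v\rangle\ge11/43>1/4$, and (3.8) is proved.

Let $P_u$ be defined as $P(x)$, with $u$ in place of $\bar u$. For $h=au+w$ with $w\perp u$, we have $\|h\|_{P_u}^2=pa^2+\|w\|^2$. From (3.7) and (3.8),

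$$\|h\|_A\le\sqrt{5p}\,|a|+\sqrt2\,\|w\|,\qquad\sqrt p\,|a|\le\|h\|_A,\qquad\tfrac12\|w\|\le\|w\|_A\le(1+\sqrt5)\|h\|_A.$$

It follows that

$$\tfrac1{43}P_u\preceq A\preceq7P_u. \tag{3.11}$$

It remains to compare $u$ with $\bar u$. By (3.10), $b(1-|\langle\bar u,u\rangle|)\le2p\ell$. Since $b\ge r_0/2$ and $\ell\le pr_0$, this gives $1-\langle\bar u,u\rangle^2\le8p^2$. The orthogonal projections onto $u^\perp$ and $\bar u^\perp$ therefore differ in norm by at most $\sqrt8\,p$. Now

$$\|h\|_{P_u}^2=p\|h\|^2+(1-p)\|\Pi_{u^\perp}h\|^2,$$

and the same formula holds for $P(x)$ with $\bar u$. Consequently,

$$\bigl|\|h\|_{P(x)}-\|h\|_{P_u}\bigr|\le p\sqrt{8(1-p)}\,\|h\|\le\sqrt{2p}\,\|h\|.$$

Both seminorms are at least $\sqrt p\,\|h\|$. Each of the two quadratic forms is thus at most $(1+\sqrt2)^2<6$ times the other, and (3.9) follows from (3.11). □

The lemma applies at $x^*$. In finite dimensions, all eigenvalues of $F'(x^*)$ except possibly one therefore lie in $[1/4,2]$. Self-adjointness is essential. With $\Phi$ as in Section 3.2, the operator $F(x)=x-(b,0)-\Phi(x)$ has $F'(x^*)=0$ at $x^*=(r_0,0)$.

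**Theorem 3.4.** *Let $X$ be a real Hilbert space, and let $F\in\mathcal W(X)$ have a self-adjoint derivative and $F(0)\ne0$. Fix $0\le\theta<1$, and put $\delta=(1-\theta)^2/100$ and $\sigma_n=(1-\delta)^n$. Run (1.5) from $x_0=0$ with the residual control*

$$\|r_n-\sigma_nF(0)\|_{B_n^{-1}}\le\theta\,\|F(x_n)-\sigma_nF(0)\|_{B_n^{-1}},\qquad B_n=F'(x_n). \tag{3.12}$$

*Then the iteration is well defined, every $B_n$ is positive definite, and*

$$\|x_n-x^*\|\le5r_0(1-\delta)^{n/2}. \tag{3.13}$$

*For $\theta=1/2$, a step satisfying (3.12) is obtained by at most $220$ conjugate gradient iterations for $B_ns=-F(x_n)+\sigma_nF(0)$, started at zero and preconditioned by $P(x_n)$.*

*Proof.* We compare $x_n$ with a zero $z_n$ of $F-\sigma_nF(0)$. Put $z_0=0$. For $n\ge1$, let $z_n$ be the zero given by Lemma 2.1 with $(1-\sigma_n)\beta$ in place of $\beta$. Then $\|z_n\|\le t^*$. Write

$$A_n=F'(z_n),\qquad p_n=p(\|z_n\|),\qquad\ell_n=r_0-\|z_n\|.$$

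The bound on $\|z_n\|$ in Lemma 2.1 gives

$$\|F(z_n)\|\le\sigma_n\beta\le b-(1-\sigma_n)\beta\le\chi(\|z_n\|)\le p_n\ell_n. \tag{3.14}$$

In particular, $p_n$ and $\ell_n$ are positive. Introduce the norms

$$[h]_n=\frac{\sqrt{p_n}}{\sigma_n\beta}\,\|h\|_{A_n}.$$

By (3.14) and $p_n\ge\ell_n/r_0$, the number $\sigma_n\beta/p_n$ is at most both $\ell_n$ and $\sigma_nr_0^2/\ell_n$. Together with (3.7), this gives

$$\|h\|\le\min\{\ell_n,\ r_0\sqrt{\sigma_n}\}\,[h]_n. \tag{3.15}$$

If $[x-z_n]_n\le\xi\le1$, then (2.4), (3.15) and the convexity of $\Lambda$ give

$$\|F'(x)-A_n\|\le\xi p_n,\qquad|p(\|x\|)-p_n|\le\xi p_n. \tag{3.16}$$

In particular, $(1-\xi)A_n\preceq F'(x)\preceq(1+\xi)A_n$.

We first bound the movement of $z_n$. Let $h=\tau(z_{n+1}-z_n)$, where $\tau\in(0,1]$ is the largest number for which $[h]_n\le1/2$. By (3.16) and the positivity of $F'$ in (3.7),

$$\tfrac12\|h\|_{A_n}^2\le\langle F(z_n+h)-F(z_n),h\rangle\le\langle F(z_{n+1})-F(z_n),h\rangle\le\frac{\delta\sigma_n\beta}{\sqrt{p_n}}\|h\|_{A_n}.$$

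Thus $[h]_n\le2\delta<1/2$, which forces $\tau=1$. Applying (3.16) at $z_{n+1}$, we obtain

$$[z_{n+1}-z_n]_n\le2\delta,\qquad[\,\cdot\,]_{n+1}\le\frac{1+2\delta}{1-\delta}[\,\cdot\,]_n. \tag{3.17}$$

Put $\epsilon=(1-\theta)/20$, so that $\delta=4\epsilon^2$. We prove by induction that

$$[x_n-z_n]_n\le\epsilon. \tag{3.18}$$

This is clear for $n=0$. Assume it for $n$, and put $h=x_n-z_n$ and $\bar A=\int_0^1F'(z_n+\tau h)\,d\tau$. By (3.16), $B_n\succeq\frac12p_nI$ and $\|B_n-\bar A\|\le2\epsilon p_n$. The exact step

$$\bar s=-B_n^{-1}(F(x_n)-\sigma_nF(0))=-B_n^{-1}\bar Ah$$

therefore satisfies $\|h+\bar s\|_{B_n}\le4\epsilon\|h\|_{B_n}$.

Condition (3.12) says that $\|s_n-\bar s\|_{B_n}\le\theta\|\bar s\|_{B_n}$. Hence $\|h+s_n\|_{B_n}\le(\theta+8\epsilon)\|h\|_{B_n}$, and

$$[x_{n+1}-z_n]_n\le\sqrt{\frac{1+\epsilon}{1-\epsilon}}\,(1-12\epsilon)\epsilon\le(1-10\epsilon)\epsilon.$$

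Since $(1+2\delta)/(1-\delta)\le1+\epsilon$, (3.17) now yields

$$[x_{n+1}-z_{n+1}]_{n+1}\le(1+\epsilon)(1-2\epsilon)\epsilon\le\epsilon.$$

This proves (3.18).

By (3.15) and (3.17),

$$\sum_{j\ge n}\|z_{j+1}-z_j\|\le\frac{2\delta r_0\sqrt{\sigma_n}}{1-\sqrt{1-\delta}}\le4r_0\sqrt{\sigma_n}.$$

The limit of $z_n$ is a zero of $F$ in $\overline{B(0,t^*)}$, so it is $x^*$. Together with (3.15) and (3.18), this proves (3.13).

Finally, (3.9) holds at $z_n$ by (3.14); it is trivial if $z_n=0$. Using (3.16) with $\xi=1/2$, we get

$$\tfrac1{774}P(x_n)\preceq B_n\preceq126P(x_n).$$

The preconditioned condition number $c$ is therefore less than $313^2$. After $j$ conjugate gradient iterations from zero, the relative error in the $B_n$-norm is at most $2\bigl((\sqrt c-1)/(\sqrt c+1)\bigr)^j$; see [21]. For $j=220$ this is at most $2\exp(-440/313)<1/2$. □

The numerical constants are crude, but they depend on neither $L$ nor $\beta$, and they remain valid when $F'(x^*)$ is singular. The resulting logarithmic order is optimal. Let $\mathcal E^{\rm sym}_{n,K}(\ell_2^d)$ denote (2.6) with the supremum restricted to operators with a symmetric derivative.

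**Corollary 3.5.** *If $d\ge321n^3K$, then*

$$\frac\beta5\Bigl(\frac{L(0)\beta}8\Bigr)^{n+1}\le\mathcal E^{\rm sym}_{n,K}(\ell_2^d)\le5r_0\Bigl(\frac{399}{400}\Bigr)^{\lfloor n/221\rfloor/2}. \tag{3.19}$$

*The upper bound holds for every $d$.*

*Proof.* The upper bound is Theorem 3.4 with $\theta=1/2$, since each outer step uses at most $221$ queries.

For the lower bound, take $m=80n^2K$ and $X=\mathbb R\times(\mathbb R^m)^{n+2}$. Let $J$ be the block shift of Section 3.2, and regard $u_j$ as a vector in block $j$. Put $S=(J+J^T)/2$ and $\lambda=L(0)/2$. Define

$$T(a,w)=\Bigl(c_*+\frac\lambda2\langle Sw,w\rangle,\ \frac\beta4u_0+\lambda aSw\Bigr).$$

Its derivative is symmetric and $\|T''\|\le\sqrt2\,\lambda\le L(0)$, so $T$ is admissible. Set

$$a^*=\frac\beta2,\qquad w^*=\frac\beta4\sum_{j\ge0}(\lambda a^*S)^ju_0,\qquad c_*=a^*-\frac\lambda2\langle Sw^*,w^*\rangle.$$

Since $L(0)\beta\le1$, we have $|w^*|\le\beta/3$ and $|c_*|\le19\beta/36$. Thus $|T(0)|\le\beta$, and $(a^*,w^*)$ is a fixed point of norm at most $\beta\le t^*$.

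The span of $u_0,\dots,u_{n+1}$ is invariant under $S$. In this basis $S$ is tridiagonal, with zero diagonal and off-diagonal entries $1/2$. Hence $c_*$ and the coefficients in $w^*=\sum_jc_ju_j$ do not depend on the matrices $U_j$, and

$$c_{n+1}\ge\frac\beta4\Bigl(\frac{\lambda a^*}2\Bigr)^{n+1}.$$

Lemma 2.3 with $\varepsilon=1/5$ completes the proof. □

## 4. Application

We make the bounds explicit for the two classical choices of $L$. For both, Corollary 3.5 shows that the cost in the symmetric case is of order $\log(1/\varepsilon)$, including at $\beta=b$.

### 4.1. Kantorovich-Type Condition

Let $L$ be constant, and put $h=L\beta\le1/2$ and $s=\sqrt{1-2h}$. Then

$$q=1-s,\qquad t^*=q/L,\qquad\kappa=1.$$

For fixed $K$, let $N(\varepsilon)$ be the least $n\ge1$ such that $\mathcal E_{n,K}(\ell_2^d)\le\varepsilon t^*$ for every $d$.

**Corollary 4.1.** *If $1/4\le h<1/2$ and $0<\varepsilon\le1$, then*

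$$\frac1{3s}\log\Bigl(1+\frac s{40\varepsilon}\Bigr)-1\le N(\varepsilon)\le\frac1s\log\Bigl(1+\frac{2s}\varepsilon\Bigr). \tag{4.1}$$

*If $h=1/2$, then $1/(40\varepsilon)-1\le N(\varepsilon)\le2/\varepsilon$. The upper bounds are achieved by the simplified Newton method. The lower bounds already hold for systems of quadratic polynomials.*

*Proof.* The numbers $\eta_k=e_k/t^*$ satisfy $\eta_0=1$ and $\eta_{k+1}=q\eta_k(1-\eta_k/2)$. Hence

$$\frac{q^{k+1}}{\eta_{k+1}}\ge\frac{q^k}{\eta_k}+\frac{q^k}2.$$

For $s>0$, summation gives

$$\eta_k\le\frac{2s}{q^{-k}-1}\le\frac{2s}{\exp(sk)-1},$$

which proves the upper bound.

Conversely, let $k=N(\varepsilon)+1$. Theorem 3.2 gives $q^k\le40\varepsilon k$. Since $s\le1/\sqrt2$, we have $q\ge\exp(-2s)$. Therefore

$$1+\frac s{40\varepsilon}\le1+sk\exp(2sk)\le\exp(3sk),$$

which is the lower bound. The case $s=0$ follows directly from (2.5) and (3.3). For constant $L$, the operators constructed in Theorem 3.2 are quadratic. □

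### 4.2. $\gamma$-Condition

Let $L(u)=2\gamma/(1-\gamma u)^3$ on $[0,1/\gamma)$, and put $\alpha=\beta\gamma\le3-2\sqrt2$. Then

$$t^*=\frac{1+\alpha-\sqrt{(1+\alpha)^2-8\alpha}}{4\gamma},\qquad q=\frac1{(1-\gamma t^*)^2}-1,\qquad\kappa=4(\sqrt2-1).$$

**Corollary 4.2.** *If $d\ge321n^3K$, then*

$$\frac{t^*q^{n+1}}{86(n+1)}\le\mathcal E_{n,K}(\ell_2^d)\le t^*\min\Bigl\{q^{n+1},\frac2{n+3}\Bigr\}. \tag{4.2}$$

*The lower bound already holds for real analytic operators satisfying Smale's point condition*

$$\|F'(x_0)^{-1}F^{(j)}(x_0)\|\le j!\,\gamma^{j-1},\qquad j\ge2. \tag{4.3}$$

*In particular, at $\alpha=3-2\sqrt2$ the optimal error in these dimensions has order $1/(\gamma n)$.*

*Proof.* Since $40\kappa^{3/2}<86$, the bounds follow from Theorem 3.2 and (2.5). Here $\varphi(t)=\sum_{j\ge2}\gamma^{j-1}t^j$. In the construction of Theorem 3.2, each power $x^j$ comes from a $j$-linear map of norm at most one, and $\|J\|\le1$. This gives (4.3). □
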